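\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Kall}{\overline{K}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Optimal Effective Boundaries for Class-Weighted Nearest Neighbors\\ with Fixed and Data-Dependent Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khim, Xu, and Singh showed that the class-weighted $k$-nearest neighbor classifier rarely departs from the Bayes classifier outside an effective boundary of width about $q_{\max}\sqrt{(\log C)/k}$, where $C$ is the number of classes and $q_{\max}$ is the largest weight. We replace this boundary by two boundaries that depend only on the weights and on the local label distribution. The first applies to weights fixed in advance. The second applies to all weights simultaneously, and hence to weights tuned on the training data. Both hold in any separable metric space without smoothness or density assumptions. We prove that both are optimal among all classifiers, up to universal constants, in a local minimax sense. This holds at every weight vector and label distribution, except when the best class has more than twice the score that any other class could attain. In particular, for fixed weights the leading term of the width drops to $\sqrt{q_{(1)}q_{(2)}/k}$, where $q_{(1)}$ and $q_{(2)}$ are the two largest weights. Tuning the weights costs a further logarithm of the imbalance, which no method can avoid.
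\end{abstract}

\section{Introduction}

Many classification problems have a large number of labels, most of them rare. A common remedy for the imbalance is to charge a cost $q_c$ for misclassifying an example of class $c$. These weights can differ by orders of magnitude, and they are often tuned on the data to improve a metric such as the F1 score. A useful guarantee should therefore have the right dependence on the weights and on the number of classes, and it should survive tuning.

The $k$-nearest neighbor (kNN) classifier accommodates weights by multiplying the votes for class $c$ by $q_c$. The main accuracy theorem of \citet[Theorem~1]{khim} compares this classifier, $f_{q,n,k}$, with the weighted Bayes classifier $f_q^*$. For a fixed $q$, with probability at least $1-\delta$ over the sample,
\begin{equation}\label{eq:khim}
P_X(f_{q,n,k}\ne f_q^*)\le\delta+P_X(\partial_{p,q,\Delta}),
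\qquad
\Delta=q_{\max}\sqrt{\frac2k\Big(\log C+2\log\frac2\delta\Big)}.
\end{equation}
Here $\partial_{p,q,\Delta}$ is the set of points at which the Bayes class leads by less than $\Delta$ on some ball of mass at most $p\approx k/n$. (Their statement also caps $\Delta$ at $1$; we quote it with the cap inactive.) This bound charges every point for the heaviest class and for all $C$ classes, whichever classes actually compete there. It also does not cover weights chosen from the data.

In this paper, we determine how many neighbors are needed at a given point. First, we define two explicit functions of the weights and the local label distribution, $K_q$ and $\Kall_q$. We show that $16K_q$ neighbors suffice for a fixed $q$, and that $36\Kall_q$ neighbors suffice simultaneously for all $q$. Second, we prove matching lower bounds for both quantities. They apply to arbitrary classifiers and hold instance by instance. Together, these results identify the cost of choosing the weights after seeing the data. They also give excess risk bounds that do not depend on $C$.

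Section~\ref{sec:setup} introduces the notation and the two quantities. Section~\ref{sec:main} states the upper and lower bounds, Section~\ref{sec:example} evaluates them in an example, and Section~\ref{sec:discussion} discusses their limits. The proofs are in the appendices.

\subsection{Related Work}

Effective boundaries were introduced for binary classification by \citet{cd}. We follow them in conditioning on the $(k+1)$st neighbor and then applying Markov's inequality. \citet{khim} extend this analysis to weighted classes. Their lower bound on accuracy concerns kNN alone, and it involves a different set from their upper bound. They also prove a uniform bound for kNN regression that is free of $C$. That bound controls all weights at once, but it requires H\"older continuity, a lower bound on the mass of balls, and a bound on shattering coefficients.

Under smoothness and margin conditions, the optimal power of $n$ is known from \citet{at} and \citet{cd}. \citet{rb} obtain it for cost-sensitive multiclass problems. Their accuracy bound grows with $\log C$, their excess risk bound grows at least linearly in $C$, and both scale with the largest cost. For unweighted kNN, \citet{ps} give a bound with a power of $\log C$, and \citet{gw} treat metric spaces with a fixed number of classes. Guarantees adapted to rare classes are given by \citet{sk} and \citet{asp} for two classes, and by \citet{hang} for an undersampled version of kNN.

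At a single point, kNN estimates a weighted mode. The unweighted problem is studied by \citet{shah} and \citet{acp}. Bounds for empirical frequencies that do not depend on the alphabet size are developed by \citet{ck} and \citet{ckl}, and our union bounds are in that spirit. Our lower bounds use independent cells as in \citet{at}, the change of measure familiar from best-arm identification \citep{kcg}, and Fano's inequality. We also use the standard fact that a parameter and a draw from its posterior are exchangeable. To our knowledge, the matching bounds for arbitrary weights, and the separation between fixed and data-dependent weights, are new.

\section{Setup}\label{sec:setup}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ in $\mathcal X\times[C]$, where $(\mathcal X,\rho)$ is a separable metric space and $C\ge2$. We write $P_X$ for the law of $X$, and $\prob_n,\E_n$ for probability and expectation over the sample. Let $\eta_c(x)=\prob(Y=c\mid X=x)$. Throughout, $\delta\in(0,1)$ and
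\[
\ell=\log(2/\delta).
\]

Like \citet{khim}, we exclude distance ties: $\rho(x,X)$ has no atoms for $P_X$-almost every $x$. For $u\in(0,1]$, let $\eta(x,u)$ be the law of $Y$ given that $X$ lies in the ball of mass $u$ centered at $x$. If ties occur and are broken uniformly at random, the proof of Theorem~\ref{thm:upper} is unchanged, provided that the outer sphere of the ball is thinned to give mass $u$.

\subsection{The Weighted Classifier and Its Error}

Let $q\in[0,\infty)^C$ be a weight vector, with two largest entries $q_{(1)}\ge q_{(2)}$. Let $\hat\eta_c(x)$ be the fraction of the $k$ nearest neighbors of $x$ that have label $c$. Define
\[
f_{q,n,k}(x)=\argmax_c\,q_c\hat\eta_c(x),\qquad f_q^*(x)=\argmax_c\,q_c\eta_c(x),
\]
with ties going to the smallest label. We measure a classifier $f$ by the mass $P_X(f\ne f_q^*)$ and by its excess $q$-weighted risk
\[
\mathcal E_q(f)=\E_n\E_X\big[\max_cq_c\eta_c(X)-q_{f(X)}\eta_{f(X)}(X)\big].
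\]

\subsection{Measures of Local Difficulty}

Let $\mu\in[0,\infty)^C$; usually $\mu$ is a label distribution. The \emph{score} of class $c$ is $s_c=q_c\mu_c$, and the top score is $s=\max_cs_c$. If exactly one class $a$ attains $s$, we call it the \emph{winner} and define the \emph{gaps}
\[
g_c=s-s_c\quad(c\ne a),\qquad g_a=\min_{c\ne a}g_c.
\]
A \emph{rival} is a class $c\ne a$ with $s_c>0$. Let $\phi(r)=r-1-\log r$, and set
\[
H_c=\frac{s\,q_c}{g_c^2}\quad\text{for every class},\qquad
D_c=\frac{s}{q_c}\,\phi\Big(\frac{s_c}{s}\Big)\quad\text{for every rival}.
\]

\begin{definition}
Let $H=\max_cH_c$ and $G=\min\{y\ge0:\sum_{c\text{ rival}}e^{-yD_c}\le1\}$. Define
\[
K_q(\mu)=G+H\ell,
\qquad
\Kall_q(\mu)=\max_cH_c\Big(\log\Big(1+\frac{q_c}{s}\Big)+\ell\Big).
\]
Both are infinite if there is no winner.
\end{definition}

Roughly, $H_c$ is the number of labels needed to estimate the score of class $c$ to within its own gap. The term $G$ accounts for the number of serious rivals, and it vanishes if there is only one. None of these quantities changes when $q$ is rescaled.

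\section{Main Results}\label{sec:main}

We begin with the upper bounds and their consequences, and then turn to optimality.

\subsection{Accuracy and Risk}

For $4\ell<k\le n$, put
\[
\gamma=\sqrt{4\ell/k},\qquad p=\frac{k}{(1-\gamma)n},\qquad I=\Big[(1-\gamma)\frac kn,\ \min(p,1)\Big].
\]
This is the same $p$ as in \eqref{eq:khim}. Our effective boundary for fixed weights is
\[
\partial_q=\big\{x:\text{for some }u\in I,\ f_q^*(x)\text{ is not the winner of }\eta(x,u)\text{ or }k<16K_q(\eta(x,u))\big\}.
\]
The boundary $\overline\partial_q$ is defined in the same way, with $36\Kall_q$ in place of $16K_q$.

\begin{theorem}\label{thm:upper}
Let $\delta\in(0,1)$ and $4\ell<k\le n$.
\begin{enumerate}
\item[(a)] For each $q$, with probability at least $1-\delta$,
\[
P_X(f_{q,n,k}\ne f_q^*)\le\delta+P_X(\partial_q).
\]
\item[(b)] With probability at least $1-\delta$, simultaneously for all $q\in[0,\infty)^C$,
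\[
P_X(f_{q,n,k}\ne f_q^*)\le\delta+P_X(\overline\partial_q).
\]
\end{enumerate}
\end{theorem}

Part (b) allows $q$ to be any function of the sample and needs no cover of the weights. Its right side also bounds the difference between each entry of the population confusion matrices of $f_{q,n,k}$ and $f_q^*$.

\subsubsection{Explicit Widths}

To compare Theorem~\ref{thm:upper} with \eqref{eq:khim}, we discard everything about the local distribution except the winner's gap. In our notation, $x$ lies outside $\partial_{p,q,\Delta}$ when $f_q^*(x)$ wins $\eta(x,u)$ with a gap of at least $\Delta$ for all $u\le\min(p,1)$.

\begin{corollary}\label{cor:width}
Suppose $q_{(2)}>0$, and let $\Lambda=5+\ell$ and $\overline\Lambda=\log(1+q_{(1)}/q_{(2)})+\ell$. Then $\partial_q\subseteq\partial_{p,q,\Delta}$ and $\overline\partial_q\subseteq\partial_{p,q,\overline\Delta}$, where
\[
\Delta=4\sqrt{\frac{q_{(1)}q_{(2)}\Lambda}{k}}+\frac{16q_{(1)}\Lambda}{k},
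\qquad
\overline\Delta=6\sqrt{\frac{q_{(1)}q_{(2)}\overline\Lambda}{k}}+\frac{36q_{(1)}\overline\Lambda}{k}.
\]
\end{corollary}

The number of classes has disappeared, and the leading term involves the geometric mean of the two largest weights. The numerical constants are larger than in \eqref{eq:khim}. A separate argument removes $C$ and gives uniformity in $q$ while keeping the original constants.

\begin{proposition}\label{prop:constants}
Let $\delta\le1/2$ and $4\ell<k\le n$. With probability at least $1-\delta$, inequality \eqref{eq:khim} holds simultaneously for all $q$, with $\log C$ replaced by $1$.
\end{proposition}

\subsubsection{Smoothness and Margin Conditions}

We use the conditions of \citet{khim}. The function $\eta$ is \emph{$(\alpha,L)$-smooth} if $|\eta_c(x,u)-\eta_c(x)|\le Lu^\alpha$ for all $c$ and $u$ and almost every $x$. Let $\Delta_q(x)$ be the difference between the two largest values of $q_c\eta_c(x)$. The \emph{$(\beta,M)$-margin condition} requires $P_X(\Delta_q\le t)\le Mt^\beta$ for all $t>0$.

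\begin{corollary}\label{cor:rate}
Suppose that $q\ne0$ and that both conditions hold, with $\alpha,L>0$ and $\beta\ge0$. For $1\le k\le n$, let
\[
W=\sqrt{\frac{q_{(1)}q_{(2)}}{k}}+\frac{q_{(1)}}{k}+q_{(1)}L\Big(\frac kn\Big)^\alpha.
\]
There is a constant $A$, depending only on $\alpha$ and $\beta$, such that
\[
\E_nP_X(f_{q,n,k}\ne f_q^*)\le AMW^\beta,
\qquad
\mathcal E_q(f_{q,n,k})\le AMW^{1+\beta}.
\]
\end{corollary}

If $q_{(2)}>0$ and $n$ is large, balancing the first and third terms gives
\[
W\asymp q_{(1)}L^{\frac1{2\alpha+1}}\Big(\frac{q_{(2)}}{q_{(1)}n}\Big)^{\frac{\alpha}{2\alpha+1}}.
\]
The excess risk bounds of \citet{khim} are of order $Cn^{-\alpha\beta/(2\alpha+1)}$. The faster power of $n$ in Corollary~\ref{cor:rate} is already in \citet{rb}. Our gain over their bound is the removal of $C$ and the extra power of $q_{(2)}/q_{(1)}$.

\subsection{Lower Bounds}

A lower bound cannot hold at a single label distribution, since a constant classifier may be correct there. We therefore allow modifications of the instance that leave the classes equally well separated, up to a constant factor.

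\begin{definition}\label{def:variant}
Let $\mu$ be a probability vector with a winner under $q$ and top score $s$. A \emph{variant} of $(\mu,q)$ is a pair obtained by the following steps.
\begin{enumerate}
\item Increase at most two coordinates of $\mu$ so that there is again a winner (possibly a new one), no gap decreases, and the top score is at most $4s$.
\item Optionally, append classes that have score zero and weight at most $q_{(1)}$, and relabel.
\item Divide the vector by its total mass, which must be at most $14$.
\end{enumerate}
\end{definition}

Call a distribution \emph{$w$-flat} if $\eta(x,u)=\eta(x)$ for all $u\le w$ and almost every $x$. For such a distribution, about $nw$ neighbors are available without bias.

\begin{theorem}\label{thm:lower}
Let $\delta\le1/128$ and $w\in(0,1]$. Let $\mu$ be any probability vector that has a winner under $q$ and top score $s\le2q_{(2)}$. Write $K=K_q(\mu)$ and $\Kall=\Kall_q(\mu)$. Every variant $(\nu,q')$ of $(\mu,q)$ satisfies
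\begin{equation}\label{eq:variant}
K_{q'}(\nu)\le84K,\qquad\Kall_{q'}(\nu)\le84\Kall.
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item[(a)] Suppose $nw\le K/256$. For every classifier $\hat f$, there is a $w$-flat distribution on $\mathbb R\times[C]$ such that $(\eta(x),q)$ is a variant of $(\mu,q)$ for all $x$ and
\[
\prob_n\big(P_X(\hat f\ne f_q^*)>\delta\big)>\delta.
\]
\item[(b)] Suppose $nw\le\Kall/256$. There are $C'\ge C$ and a finite set $Q\subset[0,\infty)^{C'}$ with the following property. For every family of classifiers $(\hat f_{q'})_{q'\in Q}$, there is a $w$-flat distribution on $\mathbb R\times[C']$ such that $(\eta(x),q')$ is a variant of $(\mu,q)$ for all $x$ and all $q'\in Q$, and
\[
\prob_n\Big(\max_{q'\in Q}P_X(\hat f_{q'}\ne f_{q'}^*)>\delta\Big)>\delta.
\]
\end{enumerate}
\end{theorem}

To see that the two theorems match, take $k=\lceil16\cdot84K\rceil$ and suppose $nw\ge2k$. Since $K\ge\ell$, we have $p\le2k/n\le w$. By \eqref{eq:variant}, the set $\partial_q$ is then null for every distribution of the kind described in (a). Theorem~\ref{thm:upper} thus gives kNN exactly the guarantee that (a) rules out when $nw\le K/256$. Likewise, $k=\lceil36\cdot84\Kall\rceil$ matches (b). The required local sample size is therefore of order $K$ for fixed weights and of order $\Kall$ for data-dependent weights.

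The condition $s\le2q_{(2)}$ holds whenever the weights are equal, and whenever the runner-up has at least half the top score. Part (a) needs a condition of this kind: if $s>14q_{(2)}$, then no variant changes the winner.

\section{An Example}\label{sec:example}

Fix an integer $m\ge2$ and $\varepsilon\in(0,1/2]$. Suppose that, near a point $x$, every rival has $1-\varepsilon$ times the top score. We consider three configurations.
\begin{enumerate}
\item[(i)] All weights equal $1$, and $m$ classes occur near $x$.
\item[(ii)] The weights are $(m,1,\dots,1)$, and only classes $1$ and $2$ occur near $x$.
\item[(iii)] The weights are $(m,1,\dots,1)$, and only classes $2$ and $3$ occur near $x$.
\end{enumerate}
We have $s\asymp1/m$ in (i), and $s\asymp1$ in (ii) and (iii). In all three cases, \eqref{eq:khim} requires $k$ of order $m^2\varepsilon^{-2}(\log C+\ell)$ for $x$ to leave the boundary. The optimal orders follow directly from the definitions:
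\begin{center}
\begin{tabular}{lll}
\toprule
& Fixed weights, $K_q$ & Data-dependent weights, $\Kall_q$\\
\midrule
(i) & $m\varepsilon^{-2}(\log m+\ell)$ & $m\varepsilon^{-2}(\log m+\ell)$\\
(ii) & $m\varepsilon^{-2}\ell$ & $m\varepsilon^{-2}(\log m+\ell)$\\
(iii) & $(m+\varepsilon^{-2})\ell$ & $m\log m+(m+\varepsilon^{-2})\ell$\\
\bottomrule
\end{tabular}
\end{center}
Every entry improves on \eqref{eq:khim} by a factor of order at least $m$. Case (ii) separates the two settings. When $\log m$ is much larger than $\ell$, there are sample sizes at which kNN succeeds for each fixed $q'$ in the set $Q$ of Theorem~\ref{thm:lower}(b), while no method succeeds for all of them at once.

\section{Discussion}\label{sec:discussion}

Our bounds determine the local sample size up to universal constants, which we have not optimized. Several questions remain. First, Theorem~\ref{thm:lower}(b) enlarges the label set, so tuning may cost less when there are few classes or few candidate weights. Second, our optimality claims concern the effective boundary; we do not prove a minimax lower bound for the dependence on the weights in Corollary~\ref{cor:rate}. Finally, the best $k$ varies from point to point, and we do not know the exact cost of choosing it locally from the data.

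\appendix

\section{Proofs for Accuracy and Risk}

We use the divergence $d(y,z)=y\log(y/z)-y+z$, whose properties are collected in Appendix~\ref{app:tools}. For a rival $c$, we have $D_c=d(s,s_c)/q_c$, and we write $r_c=s_c/s$. For every class, we write $\lambda_c=\log(1+q_c/s)$.

\subsection{Proof of Theorem~\ref{thm:upper}}

We need three lemmas. The first relates the quantities of Section~\ref{sec:setup}.

\begin{lemma}\label{lem:basic}
Let $\mu$ be a probability vector with winner $a$, and let $g=g_a$. For every rival $c$,
\begin{equation}\label{eq:rival}
1\le2H_cD_c,\qquad\log(1/r_c)\le3H_cD_c.
\end{equation}
In addition,
\begin{equation}\label{eq:GH}
s\le q_{(2)}+g,\qquad
1\le H\le\frac{q_{(1)}s}{g^2},\qquad
G\le\frac{5q_{(1)}(q_{(2)}+g)}{g^2}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:d1}, $D_c\ge g_c^2/(2sq_c)$, which is the first inequality. Since $g_c\le s$, every class satisfies $q_c/s\le H_c$. Hence $H\ge q_{(1)}/s\ge1$, and
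\[
\log(1/r_c)\le1+\phi(r_c)=1+D_cq_c/s\le3H_cD_c.
\]
The winner and the runner-up both have score, and hence weight, at least $s-g$. So $s-g\le q_{(2)}$. The upper bound on $H$ holds because every gap is at least $g$.

For $G$, let $y=H(3+2\log(1+q_{(2)}/s))$. By \eqref{eq:rival}, $e^{-yD_c}\le r_c/(1+q_{(2)}/s)$. The heaviest class contributes at most $1$ to $\sum_cr_c$, and the others together contribute at most $q_{(2)}/s$. Therefore $G\le y\le q_{(1)}(3s+2q_{(2)})/g^2$, which gives the claim.
\end{proof}

The second lemma analyzes a weighted vote among independent labels.

\begin{lemma}\label{lem:vote}
Let $\hat\mu$ be the empirical distribution of $k$ independent draws from $\mu$.
\begin{enumerate}
\item[(a)] If $\mu$ has winner $a$ and $k\ge4G+8Hy$ with $y\ge0$, then $a$ is the winner of $\hat\mu$ with probability at least $1-2e^{-y}$.
\item[(b)] With probability at least $1-\delta^2/2$, the vectors $\hat\mu$ and $\mu$ have the same winner under every $q$ with $k\ge36\Kall_q(\mu)$.
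\end{enumerate}
\end{lemma}

\begin{proof}
Almost surely, $\hat\mu_c=0$ whenever $\mu_c=0$. So classes of score zero have empirical score zero. Since $s_c+g_c/2\le s-g_a/2$ for $c\ne a$, class $a$ wins $\hat\mu$ unless one of the events
\[
E_a=\{q_a\hat\mu_a\le s-g_a/2\},\qquad
E_c=\{q_c\hat\mu_c\ge s_c+g_c/2\}\quad(c\text{ a rival})
\]
occurs. By \eqref{eq:d1} and \eqref{eq:d2}, the divergences at these thresholds satisfy
\begin{equation}\label{eq:thresholds}
\frac{d(s-g_a/2,\,s)}{q_a}\ge\frac1{8H_a},
\qquad
\frac{d(s_c+g_c/2,\,s_c)}{q_c}\ge\frac{D_c}{4}.
\end{equation}

(a) Lemma~\ref{lem:chernoff} gives $\prob(E_a)\le e^{-y}$. Together with \eqref{eq:rival}, it also gives $\prob(E_c)\le e^{-kD_c/4}\le e^{-GD_c}e^{-y}$. Summing over the rivals and using the definition of $G$ proves the claim.

(b) By Lemma~\ref{lem:chernoff}, the event
\begin{equation}\label{eq:good}
k\,d(\hat\mu_c,\mu_c)<\log(1/\mu_c)+2\ell\quad\text{for all $c$ with $\mu_c>0$}
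\end{equation}
fails with probability at most $\sum_c2\mu_ce^{-2\ell}=\delta^2/2$. This event does not involve $q$. Suppose it holds, and take any $q$ with $k\ge36\Kall_q(\mu)$. Since $q_a/s=1/\mu_a$,
\[
\log(1/\mu_a)+2\ell\le2(\lambda_a+\ell)\le k/(8H_a).
\]
For a rival $c$, we have $1/\mu_c=q_c/(sr_c)$. By \eqref{eq:rival} and the inequality $3\le5\ell$,
\[
\log(1/\mu_c)+2\ell\le H_cD_c(2\lambda_c+3+4\ell)\le9H_cD_c(\lambda_c+\ell)\le kD_c/4.
\]
In view of \eqref{eq:thresholds}, each of $E_a$ and $E_c$ would contradict \eqref{eq:good}.
\end{proof}

The third lemma is the reduction of \citet{cd}. Let $U=U(x)$ be the mass of the ball centered at $x$ that reaches the $(k+1)$st nearest neighbor, with $U=1$ if $k=n$.

\begin{lemma}\label{lem:radius}
Given $U=u$, the vector $\hat\eta(x)$ is distributed as the empirical distribution of $k$ independent draws from $\eta(x,u)$. Moreover, $\prob_n(U>vk/n)\le e^{-kd(1,v)}$ for $v\ge1$, and $\prob_n(U<vk/n)\le e^{-kd(1,v)}$ for $0<v\le1$.
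\end{lemma}

\begin{proof}
Let $U_i$ be the mass of the ball centered at $x$ with radius $\rho(x,X_i)$. The pairs $(U_i,Y_i)$ are i.i.d., the $U_i$ are uniform on $[0,1]$, and $U$ is their $(k+1)$st order statistic. Given $U=u$ and the set of indices with $U_i<u$, those $k$ pairs are independent draws conditioned on $U_i<u$. This proves the first claim.

For $t=vk/n<1$, the number of indices with $U_i\le t$ is binomial with mean $vk$. It is at most $k$ if $U>t$, and at least $k$ if $U<t$. Lemma~\ref{lem:chernoff} gives both bounds. The case $t\ge1$ is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:d1}, $d(1,v)\ge\gamma^2/2$ for both $v=1-\gamma$ and $v=1/(1-\gamma)$. So $U$ exceeds $p$, or falls below $(1-\gamma)k/n$, with probability at most $e^{-2\ell}=\delta^2/4$ each.

For (a), call $x$ \emph{bad} if $U\notin I$, or if $k\ge16K_q(\eta(x,U))$ but the winner of $\eta(x,U)$ does not win $\hat\eta(x)$. By Lemma~\ref{lem:radius} and Lemma~\ref{lem:vote}(a) with $y=2\ell$, almost every $x$ is bad with probability at most $\delta^2$. By Fubini's theorem and Markov's inequality, the bad points have mass at most $\delta$ with probability at least $1-\delta$. At any point that is neither bad nor in $\partial_q$, we have $f_{q,n,k}(x)=f_q^*(x)$.

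For (b), call $x$ bad if $U\notin I$, or if the event used in the proof of Lemma~\ref{lem:vote}(b) fails for $\mu=\eta(x,U)$ and $\hat\mu=\hat\eta(x)$. The same argument applies, and now the set of bad points does not depend on $q$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:width}}

Let $\mu$ have a winner with gap $g$. By \eqref{eq:GH},
\[
K_q(\mu)\le\Lambda\,q_{(1)}(q_{(2)}+g)/g^2.
\]
Also, $\Kall_q(\mu)\le(q_{(1)}s/g^2)(\log(1+q_{(1)}/s)+\ell)$. This expression increases with $s$, and $s\le q_{(2)}+g$, so
\[
\Kall_q(\mu)\le\overline\Lambda\,q_{(1)}(q_{(2)}+g)/g^2.
\]
For any $b>0$, the inequality $g\ge\sqrt{bq_{(2)}}+b$ implies $g^2\ge b(q_{(2)}+g)$. Taking $b=16q_{(1)}\Lambda/k$ shows that $g\ge\Delta$ implies $k\ge16K_q(\mu)$. Taking $b=36q_{(1)}\overline\Lambda/k$ shows that $g\ge\overline\Delta$ implies $k\ge36\Kall_q(\mu)$. \qed

\subsection{Proof of Proposition~\ref{prop:constants}}

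Let $\Gamma$ be as in Lemma~\ref{lem:ks}. With $y=1-2z$, the inequality $2j+1\le3j$ gives
\[
\Gamma(z)=1+\sum_{j\ge1}\frac{y^{2j}}{2j+1}\ge1-\frac13\log\big(4z(1-z)\big).
\]
Put $t=1+2\ell\ge3$ and $r=\sqrt{t/(2k)}$. For $\hat\mu$ as in Lemma~\ref{lem:vote} and $0<\mu_c<1$,
\[
\prob(|\hat\mu_c-\mu_c|\ge r)\le2e^{-t}\big(4\mu_c(1-\mu_c)\big)^{t/3}\le8\mu_ce^{-t}.
\]
The remaining coordinates are not random. Hence $\|\hat\mu-\mu\|_\infty<r$ except with probability $2\delta^2/e\le3\delta^2/4$. On this event, for every $q$, a winner with gap at least $2q_{\max}r=q_{\max}\sqrt{2t/k}$ also wins $\hat\mu$. Since $\prob_n(U>p)\le\delta^2/4$, we conclude as in the proof of Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

Fix $x$, let $a=f_q^*(x)$, and let $R(x)$ be the amount by which $q_a\eta_a(x)$ exceeds the true score of the predicted class. We first bound the tail of $R(x)$. For $y\ge128$, put $v=(y/4)^{1/\alpha}$ and
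\[
S=\{c:q_c\eta_c(x)\le q_a\eta_a(x)-yW\}.
\]
The event $R(x)\ge yW$ means that the prediction lies in $S$, so we may assume $S$ is nonempty.

By Lemma~\ref{lem:radius}, $\prob_n(U>vk/n)\le e^{-d(1,v)}=ve^{1-v}$. Suppose that $U\le vk/n$. By smoothness, each score of $\mu=\eta(x,U)$ is within $yW/4$ of the corresponding score of $\eta(x)$. Set the weights outside $S\cup\{a\}$ to zero, which does not increase $q_{(1)}$ or $q_{(2)}$. Under these weights, $a$ wins $\mu$ with a gap $g\ge yW/2$, and
\[
\frac{q_{(1)}(q_{(2)}+g)}{g^2}\le k\Big(\frac4{y^2}+\frac2y\Big)\le\frac{3k}{y}.
\]
By \eqref{eq:GH}, $H\le3k/y$ and $4G\le60k/y\le k/2$. If the prediction lies in $S$, then $a$ does not win $\hat\eta(x)$ under these weights. Lemma~\ref{lem:vote}(a) now gives
\[
\prob_n(R(x)\ge yW)\le\psi(y):=2e^{-y/48}+ve^{1-v}.
\]

Whenever $f_{q,n,k}(x)\ne f_q^*(x)$, we have $\Delta_q(x)\le R(x)$. We split according to the dyadic range of $R(X)/W$ and apply the margin condition. For $\sigma\in\{0,1\}$, this gives
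\[
\E_n\E_X\big[R(X)^\sigma\mathbf 1\{f_{q,n,k}(X)\ne f_q^*(X)\}\big]
\le MW^{\sigma+\beta}\Big(2^{7(\sigma+\beta)}+\sum_{j\ge7}2^{(j+1)(\sigma+\beta)}\psi(2^j)\Big).
\]
The series converges because $\psi$ decays faster than any power. \qed

\section{Proofs for the Lower Bounds}

In this appendix $\delta\le1/128$, so $\ell\ge\log256$. Unprimed quantities refer to $(\mu,q)$. A tilde marks a vector before it is divided by its total mass.

\subsection{Proof of Inequality \eqref{eq:variant}}

Let primes refer to the vector after step 1 of Definition~\ref{def:variant}. Since $s\le s'\le4s$ and no gap decreases, we have $H_j'\le4H_j$ for all $j$. Hence $\Kall'\le4\Kall$, and $D_j'\ge1/(8H)$ for every rival by \eqref{eq:d1}.

If a rival $j\ne a$ was not increased, then $D_j'=d(s',s_j)/q_j\ge D_j$. There are at most two other rivals, because the new winner is either $a$ or an increased class. With $y=G+8H\log4$, we obtain
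\[
\sum_{j\text{ rival}}e^{-yD_j'}\le\frac14+\frac14+\frac14.
\]
So $G'\le y\le G+2H\ell$, and $K'\le6K$.

Step 2 changes neither quantity. The new classes are not rivals, and their terms in $H'$ and $\Kall'$ are at most those of the heaviest original class. Step 3 divides by some $Z\in[1,14]$. This multiplies $G'$ and every $H_j'$ by $Z$, and it adds at most $\log14\le\ell/2$ to each $\lambda_j'$. The resulting factors are $6\cdot14=84$ and $4\cdot14\cdot\frac32=84$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Let $N=\lfloor1/w\rfloor$, and let $X$ be uniform on the union of the \emph{cells} $[3i,3i+1]$, $i\in[N]$. Each cell has mass $1/N\in[w,2w]$. If $\eta$ is constant on each cell, the distribution is $w$-flat. Off the cells, we give $\eta$ its value on the first cell.

\begin{lemma}\label{lem:cells}
Let $\nu^0,\dots,\nu^m$ be probability vectors with distinct winners and $\KL(\nu^j\|\nu^0)<\infty$. Put $\omega_j=\exp(-4nw\,\KL(\nu^j\|\nu^0))$ and $\Omega=\sum_{j=1}^m\omega_j$. For every classifier $\hat f$, one of these vectors can be assigned to each cell so that
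\[
\E_nP_X(\hat f\ne f_q^*)\ge\min\{1/8,\ \Omega/16\}.
\]
\end{lemma}

\begin{proof}
Assign the vectors independently, choosing $\nu^0$ with probability $1/2$ and $\nu^j$ with probability $\omega_j/(2\Omega)$. Fix a point $x$ in a cell and condition on the assignments of the other cells. Let $P_j$ be the law of the sample when this cell receives $\nu^j$. Then $\KL(P_j\|P_0)\le2nw\,\KL(\nu^j\|\nu^0)$.

Let $F_j$ be the event that $\hat f(x)$ is the winner of $\nu^j$. These events are disjoint. Let $T=\{j\ge1:P_j(F_j)\ge1/2\}$. By Lemma~\ref{lem:info}(b), $P_0(F_j)\ge\omega_j/4$ for $j\in T$. If $\sum_{j\in T}\omega_j\ge\Omega/2$, then the error probability at $x$ is at least $\frac12\cdot\frac\Omega8$. Otherwise, the indices $j\ge1$ outside $T$ have total probability at least $1/4$, and the error probability is at least $1/8$. We average over $x$ and over the assignments, and choose an assignment that does at least as badly as the average.
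\end{proof}

A random variable in $[0,1]$ with mean at least $2\delta$ exceeds $\delta$ with probability greater than $\delta$. For both parts of the theorem, it therefore suffices to bound the expected error below by $2\delta$. The next lemma isolates the difficulty due to one class.

\begin{lemma}\label{lem:pair}
For every class $i$, there are classes $c\ne c'$ and a number $g\in(0,s]$ such that $q_c\ge q_i$ and $h:=sq_c/g^2\ge H_i/4$, with the following properties. Let $\tilde\nu^0$ and $\tilde\nu^1$ be obtained from $\mu$ by raising the scores of $(c,c')$ to $(s+g,s+2g)$ and $(s+3g,s+2g)$, respectively.
\begin{enumerate}
\item[(a)] Both vectors satisfy step 1 of Definition~\ref{def:variant} and have total mass at most $11$. Their winners are $c'$ and $c$.
\item[(b)] If $nw\le h\ell/32$, then for every $\hat f$, some assignment of $\nu^0$ and $\nu^1$ to the cells gives $\E_nP_X(\hat f\ne f_q^*)\ge2\delta$.
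\end{enumerate}
\end{lemma}

\begin{proof}
If $g_i\le s/2$, take $c=i$ and $g=g_i$. Let $c'=a$ if $i\ne a$, and let $c'$ be a runner-up if $i=a$. Both classes then have score, and hence weight, at least $s/2$. If $g_i>s/2$, take $g=s$, and let $c$ and $c'$ be the heaviest and second heaviest classes. In both cases $q_c\ge q_i$ and $h\ge H_i/4$. Using $s\le2q_{(2)}$ in the second case, we also have
\[
\max(g_c,g_{c'})\le g\le\min(q_c,2q_{c'}).
\]

(a) In both vectors, the gaps of $c$ and $c'$ equal $g$, and the top score is at most $4s$. Any other class $j$ has a gap of at least $s-s_j+2g$. This is at least $g_j$, including when $j=a$, because $g_a\le g_c\le g$. The added mass is at most $4g/q_c+3g/q_{c'}\le10$.

(b) By \eqref{eq:d1},
\begin{equation}\label{eq:pair}
\frac{d(s+3g,\,s+g)}{q_c}\le\frac2h,\qquad\frac{d(s+g,\,s+3g)}{q_c}\le\frac2h.
\end{equation}
So $\KL(\nu^1\|\nu^0)\le2/h$ by Lemma~\ref{lem:info}(a). In Lemma~\ref{lem:cells} we then have $\Omega\ge e^{-\ell/4}=(\delta/2)^{1/4}$, which is at least $32\delta$ because $\delta\le2^{-7}$.
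\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Suppose first that $G\le H\ell$. Apply Lemma~\ref{lem:pair} to a class with $H_i=H$. Then $K\le2H\ell\le8h\ell$, so $nw\le h\ell/32$, and the result follows.

Now suppose that $G>H\ell$. Then $G>5$ and $K\le2G$. By continuity, $\sum_{c\text{ rival}}e^{-GD_c}=1$. Call a rival \emph{light} if $q_c<s/2$, and \emph{heavy} otherwise. A light rival has $r_c\le\mu_c/2$ and $GD_c\ge10\phi(r_c)$. Since $e^{-\phi(r)}\le er$ and $\phi(r_c)\ge\phi(1/2)>1/9$, we get
\[
e^{-GD_c}\le er_c\,e^{-9\phi(r_c)}\le r_c\le\mu_c/2.
\]
Hence $\sum_{c\text{ heavy}}e^{-GD_c}\ge1/2$.

For each heavy rival $c$, let $\tilde\nu^c$ be obtained from $\mu$ by raising the score of $c$ to $s+g_c$. Its winner is $c$. The gaps of $c$ and $a$ both equal $g_c\ge g_a$, and all other gaps increase. The top score is at most $2s$, and the added mass is $2g_c/q_c\le4$. So $(\nu^c,q)$ is a variant. By Lemma~\ref{lem:info}(a) and \eqref{eq:d2},
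\[
\KL(\nu^c\|\mu)\le d(s_c+2g_c,\,s_c)/q_c\le4D_c.
\]
Apply Lemma~\ref{lem:cells} to $\nu^0=\mu$ and these vectors. Since $nw\le G/128$, we have $\omega_c\ge e^{-GD_c}$. Thus $\Omega\ge1/2$, and the expected error is at least $1/32\ge2\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Apply Lemma~\ref{lem:pair} to a class that attains the maximum defining $\Kall$. Then $\Kall\le4h(\lambda_c+\ell)$. If $\lambda_c\le\ell$, then $nw\le h\ell/32$, and Lemma~\ref{lem:pair}(b) proves the claim with $C'=C$ and $Q=\{q\}$. We may therefore assume that $\lambda_c>\ell$. With $m=\lceil1+q_c/s\rceil$, we have
\[
m>256,\qquad nw\le(h\log m)/32.
\]
The rest of the proof has three steps. We replace class $c$ by many copies, show that one slightly more frequent copy cannot be identified, and choose weights that exploit this.

\paragraph{Copying a class.}
Replace the label $c$ by the labels $(i,j)$, for $i\in[N]$ and $j\in[m]$. A vector $\mathbf j^*\in[m]^N$ determines a distribution as follows. On cell $i$, give mass $(s+3g)/q_c$ to the label $(i,j_i^*)$, mass $(s+g)/q_c$ to every other label $(i,j)$, and mass zero to the copies that belong to other cells. Give the remaining original labels their masses under $\tilde\nu^0$. Then divide by the total mass, which is at most
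\[
11+(m-1)\frac{2s}{q_c}\le13+\frac{2s}{q_c}\le14.
\]

For $\mathbf j\in[m]^N$, let $q^{\mathbf j}$ give weight $q_c$ to the labels $(i,j_i)$, weight zero to all other copies, and the original weights to the remaining labels. Let $Q$ be the set of these vectors. On cell $i$, every copy other than $(i,j_i)$ has score zero. Identifying $(i,j_i)$ with $c$, we see that $(\eta(x),q^{\mathbf j})$ is a variant of $(\mu,q)$. It arises from $\tilde\nu^1$ if $j_i=j_i^*$, and from $\tilde\nu^0$ otherwise. Thus, for $x$ in cell $i$,
\begin{equation}\label{eq:bayes}
f^*_{q^{\mathbf j}}(x)=
\begin{cases}(i,j_i)&\text{if }j_i=j_i^*,\\ c'&\text{otherwise.}\end{cases}
\end{equation}

\paragraph{Hiding the frequent copy.}
Draw $\mathbf J^*$ uniformly from $[m]^N$, and then draw the sample $\mathcal D$. Changing $J_i^*$ exchanges two masses on cell $i$. By \eqref{eq:pair} and Lemma~\ref{lem:info}(a), the divergence between the two laws of $\mathcal D$ is at most $2nw\cdot4/h\le(\log m)/4$. We apply Lemma~\ref{lem:info}(c) conditionally on the other coordinates of $\mathbf J^*$. It shows that every estimator of $J_i^*$ is wrong with probability at least $1-\frac14-\frac18\ge\frac12$.

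\paragraph{Choosing the weights.}
The likelihood factors over the cells, so the coordinates of $\mathbf J^*$ are independent given $\mathcal D$. Draw $\mathbf J'$ from the posterior of $\mathbf J^*$, independently of $\mathbf J^*$ given $\mathcal D$. Then $J_i'$ is a randomized estimator of $J_i^*$, so $\prob(J_i'\ne J_i^*)\ge1/2$.

Let $\xi_1,\dots,\xi_N$ be fair coins, independent of each other and of everything else. Set $(J_i,J_i'')=(J_i^*,J_i')$ if $\xi_i=1$, and $(J_i,J_i'')=(J_i',J_i^*)$ otherwise. Given $\mathcal D$, the pairs $(J_i^*,J_i')$ are independent, and each is exchangeable. Hence the coins are independent of $(\mathcal D,\mathbf J,\mathbf J'')$.

Fix $x$ in cell $i$, and condition on $(\mathcal D,\mathbf J,\mathbf J'')$ and on any internal randomness of the classifiers. This fixes $\hat f_{q^{\mathbf J}}(x)$. If $J_i\ne J_i''$, then by \eqref{eq:bayes} the Bayes label under $q^{\mathbf J}$ is $(i,J_i)$ or $c'$, according to the fair coin $\xi_i$. The prediction is then wrong with conditional probability at least $1/2$. Since $J_i\ne J_i''$ exactly when $J_i'\ne J_i^*$, integrating over $x$ gives
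\[
\E\max_{q'\in Q}P_X(\hat f_{q'}\ne f_{q'}^*)\ \ge\ \E\,P_X(\hat f_{q^{\mathbf J}}\ne f^*_{q^{\mathbf J}})\ \ge\ \frac14\ \ge\ 2\delta.
\]
The left side is an average over $\mathbf J^*$, so the same bound holds for some fixed $\mathbf j^*$. \qed

\section{Standard Tools}\label{app:tools}

For $y\ge0$ and $z>0$, the function $d(y,z)$ is nonnegative and homogeneous of degree one, and it increases as $y$ moves away from $z$. Taylor's formula gives
\[
d(y,z)=(y-z)^2\int_0^1\frac{1-t}{z+t(y-z)}\,dt.
\]
Consequently,
\begin{gather}
\frac{(y-z)^2}{2\max(y,z)}\le d(y,z)\le\frac{(y-z)^2}{2\min(y,z)},\label{eq:d1}\\
d(z+2x,z)\le4\,d(z+x,z)\qquad(x\ge0).\label{eq:d2}
\end{gather}

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
Let $B$ be binomial with mean $z>0$. Then $\prob(B\ge y)\le e^{-d(y,z)}$ for $y\ge z$, and $\prob(B\le y)\le e^{-d(y,z)}$ for $0\le y\le z$. In particular, $\prob(d(B,z)\ge t)\le2e^{-t}$ for $t\ge0$.
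\end{lemma}

\begin{lemma}[\citealp{ks,bk}]\label{lem:ks}
Let $B$ be $\mathrm{Binomial}(k,z)$ with $0<z<1$. Put $\Gamma(z)=\frac{\log((1-z)/z)}{2(1-2z)}$, with $\Gamma(1/2)=1$. Then $\prob(|B/k-z|\ge r)\le2\exp(-2kr^2\Gamma(z))$ for $r>0$.
\end{lemma}

\begin{lemma}\label{lem:info}
\begin{enumerate}
\item[(a)] Let $\tilde\nu$ and $\tilde\mu$ be nonnegative vectors with the same support, total masses $Z_1\ge1$ and $Z_0$, and normalizations $\nu$ and $\mu$. Then $\KL(\nu\|\mu)\le\sum_jd(\tilde\nu_j,\tilde\mu_j)$, where the sum is over the support.
\item[(b)] If $P(F)\ge1/2$, then $P'(F)\ge\frac14\exp(-2\KL(P\|P'))$.
\item[(c)] Suppose $\KL(P_i\|P_j)\le\kappa$ for all $i,j\in[m]$, and let $J$ be uniform on $[m]$. Every randomized estimator of $J$ based on a draw from $P_J$ is wrong with probability at least $1-(\kappa+\log2)/\log m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum in (a) equals $Z_1\KL(\nu\|\mu)+d(Z_1,Z_0)$. For (b), the data processing inequality gives $\KL(P\|P')\ge P(F)\log(1/P'(F))-\log2$. Part (c) is Fano's inequality; see \citet{yu}.
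\end{proof}

\end{document}
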